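# On Order-Preserving Refinement of Private Counts: A Privacy Floor at ln 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ying, Wu and Wang introduced ρ-differential privacy on refinement to measure what a subset of noisy answers reveals after the answers are adjusted to satisfy data-dependent constraints. In their analysis of linear constraints, adding noise makes ρ arbitrarily small. We show that this fails when the constraint is the true ranking of a histogram, ties included, and neighboring databases differ by the addition or deletion of one record. For each ρ < ln 2 and sufficiently many cells, every order-preserving mechanism that satisfies the definition gives all cells the same value. For each ρ > ln 2 and each ε > 0, a randomized refinement of the ε-differentially private Laplace response satisfies it with expected error $O_\epsilon(1+1/(e^\rho-2))$ per cell, whatever the number of cells. We also allow an additive slack δ and determine the optimal error, in the worst case over the number of cells, up to a constant factor and an additive constant.

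**Keywords:** differential privacy, ordering constraint, refinement, background knowledge, lower bound.

## 1 Introduction

Noisy counts often contradict facts about the true counts, and a refinement removes the contradictions. If the facts do not depend on the data, refinement is post-processing and costs no privacy. Ying, Wu and Wang [1] considered facts that do depend on the data. They proposed to compare, on every subset of cells, the distributions of the refined answers for two neighboring databases, and they called the resulting guarantee ρ-differential privacy on refinement. They analyzed linear constraints and left open whether ordering constraints can cause a breach.

They can, as a short example with isotonic regression shows. This leads to a different question: *can ρ always be made small by using a better refinement and more noise?* Suppose that a curator wants noisy counts that never contradict the true ranking. A user who retrieves some of the cells may then learn how those cells compare. How well can everything else be hidden from that user?

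We show that there is a floor at ρ = ln 2. Below it, once there are enough cells, every private order-preserving mechanism gives all cells the same value. Above it, the Laplace response has a private order-preserving refinement whose error is bounded independently of the number of cells. This refinement is randomized, and it may create ties.

With an additive slack δ, the best expected error per cell that can be guaranteed for every number of cells is as follows, up to a constant factor and an additive constant.

| Regime | Error |
|---|---|
| $e^\rho-2>\sqrt\delta$ | $1/(e^\rho-2)$ |
| $\lvert e^\rho-2\rvert\le\sqrt\delta$ | $1/\sqrt\delta$ |
| $2-e^\rho>\sqrt\delta$ | $(2-e^\rho)/\delta$ |

For δ = 0, the last two entries are infinite. The lower bounds hold for all order-preserving mechanisms, including biased ones and ones that see the true counts. One family of refinements attains all three upper bounds, with constants that depend only on the ε of the response.

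## 2 Laplace Responses Revisited

A database is a histogram $\boldsymbol\mu\in\{0,1,2,\dots\}^n$. Two databases are *neighbors* if they differ by one in a single cell. The *response* is $X=\boldsymbol\mu+Z$, where the $Z_i$ are independent with density $\frac\epsilon2e^{-\epsilon|z|}$. It satisfies ε-differential privacy [2].

We will need three independent noisy copies of a count, and one response is enough to produce them. The logistic law of rate κ has distribution function and density

$$\Phi_\kappa(z)=\frac1{1+e^{-\kappa z}},\qquad \phi_\kappa=\kappa\,\Phi_\kappa(1-\Phi_\kappa).$$

The function $\ln\phi_\kappa$ is concave and κ-Lipschitz. Each tail of the law beyond distance $x\ge 0$ has mass at most $e^{-\kappa x}$.

**Lemma 1.** *Let $0<\beta\le\epsilon/3$. There is a randomized map, not depending on $\mu_i$, that turns $X_i$ into three independent variables, each equal to $\mu_i$ plus logistic noise, with rates $\epsilon/3$, $\epsilon/3$ and β.*

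The proof is in the Appendix.

## 3 ρ-Differential Privacy under Ordering Constraints

In this section we specialize the definition of [1] to rankings and apply it to least squares.

### 3.1 Definitions

The background knowledge is the *ranking* of $\boldsymbol\mu$, that is, the list of all true comparisons $\mu_i\le\mu_j$. The vectors that satisfy it form the cone

$$\mathcal C(\boldsymbol\mu)=\{\boldsymbol x:\ x_i\le x_j\ \text{ whenever }\ \mu_i\le\mu_j\}.$$

For a set $S$ of cells, $\mathcal C(\boldsymbol\mu_S)$ is the corresponding cone in $\mathbb R^S$.

**Definition 1 (Order-Preserving Mechanism).** *A randomized map $\boldsymbol\mu\mapsto\widehat X$ is order-preserving if $\widehat X\in\mathcal C(\boldsymbol\mu)$ almost surely for every $\boldsymbol\mu$. It is a refinement if it uses only the response, the ranking and its own randomness. Its error is $\sup_{\boldsymbol\mu}\max_i\mathbf E|\widehat X_i-\mu_i|$.*

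**Definition 2 (Privacy on Refinement).** *Let $\rho\ge0$ and $\delta\in[0,1]$. An order-preserving mechanism is $(\rho,\delta)$-private on refinement if, for all neighbors $\boldsymbol\mu,\boldsymbol\mu'$ with outputs $\widehat X,\widehat X'$, all sets $S$, and all Borel sets $\Omega\subseteq\mathcal C(\boldsymbol\mu_S)\cap\mathcal C(\boldsymbol\mu'_S)$,*

$$\Pr[\widehat X_S\in\Omega]\le e^\rho\Pr[\widehat X'_S\in\Omega]+\delta. \tag{1}$$

For δ = 0 this is Definition 5 of [1], with the sets of possible values taken to be the two cones. The cones are exactly the possible values for least squares and for the refinement constructed below. We use them for every mechanism, since otherwise a mechanism could escape (1) by marking its outputs in low-order digits.

Throughout, we write

$$\lambda=e^\rho,\qquad g=e^\rho-2.$$

### 3.2 An Example

*Example 1.* The least squares refinement is isotonic regression, the projection of $X$ onto $\mathcal C(\boldsymbol\mu)$. Take $\boldsymbol\mu=(0,0)$, $\boldsymbol\mu'=(1,0)$ and $S=\{1\}$. Then $\widehat X_1=(X_1+X_2)/2$, while $\widehat X'_1\ge X'_1$. For $x>0$,

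$$\Pr[\widehat X_1>x]=\tfrac12(1+\epsilon x)e^{-2\epsilon x},\qquad \Pr[\widehat X'_1>x]\ge\tfrac12e^{-\epsilon x}.$$

The ratio is unbounded. Hence isotonic regression is not $(\rho,0)$-private on refinement for any finite ρ, however small ε is. □

## 4 Ordering Knowledge and Refinement Analysis

We first prove lower bounds for all order-preserving mechanisms and then construct a refinement that matches them.

### 4.1 Crossing Probabilities

Consider an order-preserving mechanism that is $(\rho,\delta)$-private on refinement. We may symmetrize it by permuting the cells at random before running it and undoing the permutation afterwards. This preserves (1) and does not increase the error. If the symmetrized mechanism always gives all cells the same value, so does the original. In Sections 4.1 and 4.2 we therefore assume symmetry.

Fix a threshold θ. For cells with $\mu_i<\mu_j$, define

$$P_{ij}(\boldsymbol\mu)=\Pr[\widehat X_i<\theta\le\widehat X_j]=\Pr[\widehat X_j\ge\theta]-\Pr[\widehat X_i\ge\theta].$$

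If $\boldsymbol\mu'$ is a neighbor that also has $\mu'_i<\mu'_j$, then (1) with $S=\{i,j\}$ gives

$$P_{ij}(\boldsymbol\mu')\le\lambda P_{ij}(\boldsymbol\mu)+\delta. \tag{2}$$

This is the only consequence of privacy that the lower bounds use.

If some cell has count $t$, let $F(t)$ be the probability that its output is at least θ. If the counts $t$ and $t+1$ both occur, put $w_t=F(t+1)-F(t)\ge0$. These quantities depend on $\boldsymbol\mu$.

The source of the constant 2 is now visible. Moving a cell up by one can stretch a pair of cells from one unit gap to two, which changes its crossing probability from $w_{t-1}$ to $w_{t-1}+w_t$. The difficulty is that the mechanism may change the $w_t$ when the cell moves. This freedom costs at most one more factor of λ.

**Lemma 2.** *If $\delta=0$ and the counts $t-1,t,t+1$ all occur in $\boldsymbol\mu$, then $w_{t-1}+w_t\le\lambda^2\min(w_{t-1},w_t)$.*

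*Proof.* Let cells $i,j,l$ have counts $t-1,t,t+1$, and let $\boldsymbol\mu'$ be obtained by raising cell $j$ by one. Cells $j$ and $l$ are then tied, so

$$P_{il}(\boldsymbol\mu)\le\lambda P_{il}(\boldsymbol\mu')=\lambda P_{ij}(\boldsymbol\mu')\le\lambda^2P_{ij}(\boldsymbol\mu).$$

Lowering cell $j$ instead gives $P_{il}(\boldsymbol\mu)\le\lambda^2P_{jl}(\boldsymbol\mu)$. □

To remove the extra factor, we average over databases in which many cells can make each move. Let $L,m\ge2$ be integers with $n\ge Lm+1$. For $\boldsymbol k\in\{0,\dots,m-1\}^{L}$, with coordinates $k_0,\dots,k_{L-1}$, form the following database.

- There are $L+1$ *anchor* cells, with counts $0,1,\dots,L$.
- For each $t<L$ there is a group of $m-1$ cells. The first $k_t$ of them have count $t+1$, and the others have count $t$.
- Any remaining cells have count 0.

Increasing $k_t$ by one gives a neighbor $\boldsymbol k'$. Apply (2) to the moving cell together with anchor $t-1$, and then together with anchor $t+2$. We obtain

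$$w_{t-1}(\boldsymbol k')+w_t(\boldsymbol k')\le\lambda w_{t-1}(\boldsymbol k)+\delta\qquad(1\le t\le L-1), \tag{3}$$

$$w_t(\boldsymbol k)+w_{t+1}(\boldsymbol k)\le\lambda w_{t+1}(\boldsymbol k')+\delta\qquad(0\le t\le L-2). \tag{4}$$

A bar will denote the mean over uniform $\boldsymbol k$. We use the following fact.

(∗) If a function of $\boldsymbol k$ takes its values in an interval of length $B$, then conditioning on $k_t\ne0$, or on $k_t\ne m-1$, changes its mean by at most $B/m$.

### 4.2 General Lower Bounds

**Theorem 1.** *Suppose that either*

(a) *$\rho<\frac12\ln2$ and $n\ge3$, or*

(b) *$\rho<\ln2$ and $n\ge\big(4+\frac4{\ln2-\rho}\big)^2$.*

*Then every order-preserving mechanism that is $(\rho,0)$-private on refinement satisfies $\widehat X_1=\dots=\widehat X_n$ almost surely on every database.*

*Proof.* Suppose not. Then $P_{ij}(\boldsymbol\mu)>0$ for some rational θ, some database, and some cells with $\mu_i<\mu_j$. Any two databases in which cell $i$ is strictly below cell $j$ are joined by a path of neighbors with the same property. By (2) and symmetry, every crossing probability for this θ is positive.

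Lemma 2 now gives $\lambda^2\ge2$, which contradicts (a).

For (b), take $L=m=\lfloor\sqrt{n-1}\rfloor$ and put $r_t=w_t/w_{t-1}$. Since $\lambda^2<4$, Lemma 2 gives $1/3\le r_t\le3$. For $1\le t\le L-2$, define

$$f_t=\ln\frac{w_{t-1}+w_t}{w_{t+1}}=\ln\frac{1+1/r_t}{r_{t+1}},\qquad f^*_t=\ln\frac{w_t+w_{t+1}}{w_{t-1}}=\ln\big(r_t(1+r_{t+1})\big).$$

Each takes its values in an interval of length $\ln27$. Multiplying (3) and (4) gives $f_t(\boldsymbol k')+f^*_t(\boldsymbol k)\le2\rho$. Averaging over $\boldsymbol k$ with $k_t\ne m-1$ and using (∗), we get

$$\overline{f_t+f^*_t}\le2\rho+\frac{2\ln27}m. \tag{5}$$

At any one database, $f_t+f^*_t=\ln(1+r_t)+\ln(1+1/r_{t+1})$. Moreover, $(1+r)(1+1/r)\ge4$ for every $r>0$. Pairing the two terms that contain $r_t$, for $2\le t\le L-2$, gives

$$\sum_{t=1}^{L-2}(f_t+f^*_t)\ge(L-3)\ln4.$$

Together with (5), this yields

$$\rho\ge\ln2-\frac{\ln2}{L-2}-\frac{\ln27}{m}\ge\ln2-\frac4{L-2}.$$

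Since $L-2>\sqrt n-4\ge4/(\ln2-\rho)$, this is a contradiction. □

In particular, under (a) or (b) no such mechanism can keep strict inequalities strict. The next theorem covers all ρ and δ.

**Theorem 2.** *Let $s\ge1$ and $m\ge2$ be integers, and let $n\ge8sm+1$. If an order-preserving mechanism is $(\rho,\delta)$-private on refinement and has error at most $s/4$, then*

$$\delta+\frac{1+\lambda}m\ \ge\ \frac1{16s}\Big(\frac1{8s}-g\Big). \tag{6}$$

*Proof.* Take $L=8s$ and $\theta=4s$, and let ζ be the left side of (6). Each $w_t$, and each sum of two consecutive ones, lies in $[0,1]$. Averaging (3) and (4) and using (∗) gives

$$\bar w_{t-1}+\bar w_t\le\lambda\min(\bar w_{t-1},\bar w_t)+\zeta\qquad(1\le t\le L-1). \tag{7}$$

By Markov's inequality, every database in the family has $F(3s)\le1/4$, $F(5s)\ge3/4$ and $F(6s)\ge7/8$. Hence there are $t_0\in[3s,5s)$ and $t_1\in[6s,8s)$ with

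$$\bar w_{t_0}\ge\frac1{4s},\qquad \bar w_{t_1}\le\frac1{16s}.$$

The sequence $\min(\bar w_t,\frac1{4s})$ thus falls by at least $\frac3{16s}$ in fewer than $5s$ steps. So some $t$ satisfies both $\bar w_t<\frac1{4s}$ and $\bar w_{t-1}-\bar w_t\ge\frac3{80s^2}$. By (7), $\bar w_{t-1}-\bar w_t\le g\bar w_t+\zeta$. Therefore

$$\zeta\ge\frac3{80s^2}-\frac{\max(g,0)}{4s}. \tag{8}$$

If $g\ge0$, then (8) gives $\zeta\ge\frac1{4s}(\frac1{8s}-g)$. Since $\zeta\ge0$, this implies (6).

If $g<0$, apply (7) at $t=t_0+1$ and bound the minimum by the mean. This gives $\zeta\ge-g/(8s)$. Averaging with (8) gives $\zeta\ge\frac1{16s}(\frac3{10s}-g)$, which implies (6). □

### 4.3 The Sample-and-Hold Refinement

Our refinement scans the cells in increasing order. It usually repeats its previous output, and it occasionally updates that output to a fresh noisy count.

Fix $0<\beta\le\epsilon/3$. The ranking divides the cells into classes of equal count. Write $v_1<v_2<\cdots$ for these counts, which the refinement does not know.

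1. Apply Lemma 1 to the response of one cell in each class $j$. Call the three results $U_j$, $V_j$ and $Y_j$, where $Y_j$ has rate β.
2. The first class *updates*. Each later class $j$ *holds* with probability
$$\exp\big(-\beta\,[\,1+(U_j-V_{j-1})_+]\big),$$
using its own coin, and otherwise updates.
3. Put $M_j=Y_j$ if class $j$ updates, and $M_j=-\infty$ if it holds.
4. Give every cell of class $j$ the value $\max(M_1,\dots,M_j)$.

The output is order-preserving. The $M_j$ are independent, because they use disjoint sets of independent variables.

In the rest of this subsection, β is sufficiently small in terms of ε, and constants in $O(\cdot)$ depend only on ε. Write $\phi=\phi_\beta$ and $\Phi=\Phi_\beta$. Let $D$ be the difference of two independent logistic variables of rate $\epsilon/3$. After a gap of length $\ell\ge1$, a class holds and updates with the respective probabilities

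$$h(\ell)=\mathbf E\,e^{-\beta[1+(\ell+D)_+]},\qquad a(\ell)=1-h(\ell).$$

Set $v_0=-\infty$ and $h(\infty)=0$. Then $M_j$ has law $K_{v_{j-1},v_j}$, where

$$K_{u,v}\ \text{ has mass } h(v-u)\text{ at }-\infty\ \text{ and density }\ a(v-u)\,\phi(z-v)\text{ on }\mathbb R.$$

Since $D$ is symmetric with exponential tails, $\mathbf Ee^{-\beta D}=1+O(\beta^2)\le e^\beta$. The definition of $h$ then gives

$$e^{-\beta}h(\ell)\le h(\ell+1)\le h(\ell)\le e^{-\beta\ell}, \tag{9}$$

$$1-e^{-\beta}\le a(1)\le a(\ell)=O(\beta\ell). \tag{10}$$

By (9), $a(\ell+1)-a(\ell)\le1-e^{-\beta}$. Hence

$$a(\ell)\le a(\ell+1)\le2a(\ell). \tag{11}$$

Write $K\vee K'$ for the law of the maximum of two independent variables with laws $K$ and $K'$.

**Lemma 3.** *There is $c=O(\beta)$, with $a(1)\le c\le1/4$, such that the following holds. Let $p<t<t+1<q$ be integers, where $p=-\infty$ is allowed, and put $N=K_{t,t+1}$. Then, as measures,*

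$$(1-c)K_0\le K\le(2+c)K_0$$

*in each of these cases:*

- *$K_0=K_{p,t}$, and $K$ is $K_{p,t+1}$ or $K_{p,t}\vee N$;*
- *$K_0=K_{t+1,q}$, and $K$ is $K_{t,q}$ or $N\vee K_{t+1,q}$.*

*Proof.* For $K_{p,t+1}$ and $K_{t,q}$, the claim follows from (9), (11) and the β-Lipschitz property of $\ln\phi$.

For either maximum, we have $K\ge h(1)K_0$, because $N$ has mass $h(1)=1-O(\beta)$ at $-\infty$. The mass of $K$ at $-\infty$ is at most that of $K_0$. It remains to bound the densities.

The density of $K_{p,t}\vee N$ is at most the sum of the two densities, which is

$$a(t-p)\phi(z-t)+a(1)\phi(z-t-1)\le(1+e^\beta)\,a(t-p)\phi(z-t).$$

For the other maximum, put $\ell=q-t-1$. Its density is at most

$$a(\ell)\phi(z-q)+a(1)\,\phi(z-t-1)\big[h(\ell)+a(\ell)\Phi(z-q)\big]. \tag{12}$$

By (9),

$$\phi(z-t-1)\,h(\ell)\le e^{\beta\ell}\phi(z-q)\,e^{-\beta\ell}=\phi(z-q).$$

Since Φ is increasing,

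$$\phi(z-t-1)\,\Phi(z-q)\le\beta\big(1-\Phi(z-q)\big)\Phi(z-q)=\phi(z-q).$$

As $a(1)\le a(\ell)$, the expression (12) is at most $(2+a(1))\,a(\ell)\phi(z-q)$. □

**Theorem 3.** *For every $\epsilon>0$ there are constants $\beta_0,C>0$ such that, for all $0<\beta\le\beta_0$ and all $n$, the sample-and-hold refinement has error at most $C/\beta$. For every $\rho\ge0$, it satisfies (1) with*

$$\delta=C\beta\,(C\beta-g)_+.$$

*In particular, it is $(\ln(2+C\beta),0)$-private on refinement.*

*Proof. Accuracy.* Let $\widehat v_j$ be the output of class $j$, and let $x>0$. A union bound gives

$$\Pr[\widehat v_j>v_j+x]\le e^{-\beta x}\sum_{i\le j}a(v_i-v_{i-1})\,e^{-\beta(v_j-v_i)}.$$

Consider the classes whose counts lie in an interval of length $1/\beta$. The first has update probability at most 1. By (10), the update probabilities of the others sum to $O(1)$. Summing over consecutive intervals shows that the right side is $O(e^{-\beta x})$.

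For the lower tail, consider the classes $i\le j$ with $v_i\ge v_j-x/2$. The gaps that precede them have total length greater than $x/2$. By (9), they all hold with probability at most $e^{-\beta x/2}$. Otherwise, let $i$ be the first of them to update. The $Y$ variables are independent of the decisions to hold, so $Y_i<v_j-x$ has conditional probability at most $e^{-\beta x/2}$. Thus $\Pr[\widehat v_j<v_j-x]\le2e^{-\beta x/2}$. Integrating the two tails gives error $O(1/\beta)$.

*Privacy.* Let cell $i$ have count $t$ in $\boldsymbol\mu$ and count $t+1$ in $\boldsymbol\mu'$. Call a cell *middle* if its count is $t$ or $t+1$. The middle cells are the same in both databases. Only comparisons between $i$ and other middle cells can differ.

Let $p$ be the largest count below $t$, or $-\infty$ if there is none. Let $q$ be the smallest count above $t+1$. If there is none, append a cell with count $t+2$ to both databases, which does not affect the law of the other outputs.

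Fix $S$. We may assume that $S$ contains a middle cell. Otherwise we add $i$, and the enlarged set still has the same ranking in both databases.

Suppose first that $i\notin S$ and that $S$ contains cells of both counts $t$ and $t+1$. Then the two databases have the same set of distinct counts and agree on $S$. So $\widehat X_S$ and $\widehat X'_S$ have the same law, and (1) holds.

In every other case, an output of either database lies in

$$\mathcal O=\mathcal C(\boldsymbol\mu_S)\cap\mathcal C(\boldsymbol\mu'_S)$$

exactly when the middle cells of $S$ receive a common value. Indeed, if $i\in S$, each other middle cell is tied with $i$ in one of the two databases. If $i\notin S$, the middle cells of $S$ are tied in both.

We compare both databases with one auxiliary experiment. Treat all middle cells as a single class, and draw its $M$-variable from a law $K$. Draw the $M$-variable of the class with count $q$ from a law $K'$. Draw all other $M$-variables from their usual laws, which are the same for the two databases, and take running maxima. Let $R(K,K')$ be the resulting law on $\mathbb R^S$. It is linear and monotone in each argument. Put

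$$R_0=R(K_{p,t},K_{t+1,q}).$$

For either database, let $Q$ be the restriction to $\mathcal O$ of the law of its output on $S$. There are five cases.

| Middle counts in the database | Middle counts in $S$ | Restricted law |
|---|---|---|
| $t$ | $t$ | $Q=R(K_{p,t},\,K_{t,q})$ |
| $t+1$ | $t+1$ | $Q=R(K_{p,t+1},\,K_{t+1,q})$ |
| both | $t$ | $Q=R(K_{p,t},\,N\vee K_{t+1,q})$ |
| both | $t+1$ | $Q=R(K_{p,t}\vee N,\,K_{t+1,q})$ |
| both | both | $h(1)R_0\le Q\le R_0$ |

In the third and fourth rows, the variable of the unseen class has been merged with an adjacent variable. In the last row, the output lies in $\mathcal O$ exactly when the class with count $t+1$ does not raise the running maximum. On that event its variable can be deleted, which gives $Q\le R_0$. The event includes the independent event that this class holds, which gives $Q\ge h(1)R_0$.

In each of the first four rows, *only one* argument differs from those of $R_0$. Lemma 3 therefore gives, in all five cases,

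$$(1-c)R_0\le Q\le(2+c)R_0. \tag{13}$$

Let $Q,Q'$ be the restricted laws for the two databases, in either order. The measure $T=Q-(1-c)R_0$ is nonnegative, has mass at most $c$, and satisfies $T\le(1+2c)R_0$. For $\Omega\subseteq\mathcal O$,

$$Q(\Omega)-\lambda Q'(\Omega)\le T(\Omega)-(\lambda-1)(1-c)R_0(\Omega)\le T(\Omega)\,\frac{2+c-\lambda(1-c)}{1+2c}.$$

The numerator is nonpositive when $\lambda\ge3$, because $c\le1/4$. It is at most $4c-g$ when $\lambda\le3$. The difference is therefore at most $c\,(4c-g)_+$, and $c=O(\beta)$. □

By (13), the outputs outside $\mathcal O$, which Definition 2 exempts, have probability only $O(\beta)$.

### 4.4 The Best Order-Preserving Refinement

For each $n$, take the infimum of the error over all order-preserving mechanisms that are $(\rho,\delta)$-private on refinement. Let $\alpha(\rho,\delta)$ be the supremum of these values over $n$. Define $\alpha_\epsilon(\rho,\delta)$ in the same way, allowing only refinements of the Laplace response with parameter ε.

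**Theorem 4.** *Let*

$$A=\frac2{g+\sqrt{g^2+4\delta}},\qquad g=e^\rho-2,$$

*with $A=\infty$ when the denominator is zero. For every $\epsilon>0$ there is $C_\epsilon$ such that, for all $\rho\ge0$ and $\delta\in[0,1]$,*

$$\frac A{64}-\frac14\ \le\ \alpha(\rho,\delta)\ \le\ \alpha_\epsilon(\rho,\delta)\ \le\ C_\epsilon\,(1+A).$$

*In particular, $\alpha(\rho,0)$ and $\alpha_\epsilon(\rho,0)$ are finite if and only if $\rho>\ln2$.*

*Proof.* The number $1/A$ is the largest root of $x(x-g)=\delta$.

Suppose that $\alpha=\alpha(\rho,\delta)$ is finite, and put $s=\lfloor4\alpha\rfloor+1$. For every $n$ there is a private order-preserving mechanism with error at most $s/4$. Letting $m\to\infty$ in Theorem 2 gives $x(x-g)\le\delta$ at $x=1/(16s)$. Hence $A\le16s\le64\alpha+16$.

The middle inequality is immediate. For the last one, assume that $A$ is finite, and use Theorem 3 with $\beta=\min(\beta_0,1/(CA))$. The function $x(x-g)_+$ is nondecreasing for $x\ge0$ and equals δ at $1/A$. So the refinement is $(\rho,\delta)$-private on refinement, and its error is at most $C/\beta_0+C^2A$. □

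The quantity $A$ has order $1/g$, $1/\sqrt\delta$ and $|g|/\delta$ in the three regimes of Section 1.

## 5 Conclusion and Further Discussion

When refined counts must respect the true ranking, noise cannot push ρ below ln 2 on large histograms without erasing all differences between cells. Every larger ρ is attainable, and Theorem 4 gives the cost of approaching the floor.

The closest earlier work is [1], which supplies the definition and the analysis of linear constraints. Hay et al. [3] apply isotonic regression to a sorted histogram. Their ordering holds for every database, so their refinement is post-processing. Other work on exact statistics either restricts attention to databases that share the statistics [4–6] or studies linear invariants [7, 8]. For neighbors with the same full ranking, every refinement inherits the ratio $e^\epsilon$. The floor arises because Definition 2 also protects comparisons with cells that the user has not retrieved. To our knowledge, neither this floor nor a construction approaching it has appeared before.

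Order-preserving encryption has a related goal. Boldyreva et al. [9] showed that revealing nothing except order is unachievable by a practical scheme of the kind they consider. Teranishi, Yung and Malkin [10] hide the low-order bits of a plaintext with increments that are usually small and occasionally large, and our hold-or-update rule is in the same spirit. Roy Chowdhury et al. [11] combine such encryption with distance-based differential privacy, at the price of occasional violations of the order.

Gravin, Sun and Tang [12] construct random increasing sequences, on a tower-sized range, whose subsequences of equal length are arbitrarily close in total variation. Theorem 1 shows that the multiplicative requirement (1) meets a barrier that no enlargement of the range removes. Lemma 1 rests on the classical deconvolution identity for Laplace noise [13]. The conversion of one privacy noise into another by post-processing is also studied in [14].

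We have not determined the exact floor for a fixed number of cells or the best dependence of the error on ε. For mechanisms that keep strict inequalities strict, we have only the lower bounds.

## References

1. Ying, X., Wu, X., Wang, Y.: On Linear Refinement of Differential Privacy-Preserving Query Answering. In: PAKDD 2013, LNAI 7819, pp. 353–364 (2013)
2. Dwork, C., McSherry, F., Nissim, K., Smith, A.: Calibrating Noise to Sensitivity in Private Data Analysis. In: TCC (2006)
3. Hay, M., Rastogi, V., Miklau, G., Suciu, D.: Boosting the Accuracy of Differentially Private Histograms Through Consistency. PVLDB 3(1) (2010)
4. Kifer, D., Machanavajjhala, A.: No Free Lunch in Data Privacy. In: SIGMOD (2011)
5. Gong, R., Meng, X.-L.: Congenial Differential Privacy under Mandated Disclosure. arXiv:2008.10202 (2020)
6. Cho, Y.H., Awan, J.: Formal Privacy Guarantees with Invariant Statistics. arXiv:2410.17468 (2024)
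7. Gao, J., Gong, R., Yu, F.-Y.: Subspace Differential Privacy. In: AAAI (2022)
8. Lafferty, R., Roy, A.: A Maximum Entropy Implementation of Differential Privacy Under Linear Invariants. arXiv:2607.22450 (2026)
9. Boldyreva, A., Chenette, N., Lee, Y., O'Neill, A.: Order-Preserving Symmetric Encryption. In: EUROCRYPT (2009)
10. Teranishi, I., Yung, M., Malkin, T.: Order-Preserving Encryption Secure Beyond One-Wayness. In: ASIACRYPT (2014)
11. Roy Chowdhury, A., Ding, B., Jha, S., Liu, W., Zhou, J.: Strengthening Order Preserving Encryption with Differential Privacy. arXiv:2009.05679 (2020)
12. Gravin, N., Sun, E., Tang, Z.G.: Online Ordinal Problems: Optimality of Comparison-based Algorithms and their Cardinal Complexity. arXiv:2204.01418 (2022)
13. Stefanski, L.A., Carroll, R.J.: Deconvoluting Kernel Density Estimators. Statistics 21(2) (1990)
14. Hillebrand, Q., Imola, J., Pagh, R., Sejer, S.: Privacy by Postprocessing the Discrete Laplace Mechanism. arXiv:2605.06502 (2026)

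## A Appendix

### A.1 Proof of Lemma 1

For $\boldsymbol y\in\mathbb R^3$, define

$$G_{\boldsymbol y}(x)=\phi_{\epsilon/3}(y_1-x)\,\phi_{\epsilon/3}(y_2-x)\,\phi_\beta(y_3-x),\qquad \psi(\boldsymbol y\mid x)=G_{\boldsymbol y}(x)-\epsilon^{-2}G''_{\boldsymbol y}(x).$$

The function $\ln G_{\boldsymbol y}$ is concave and ε-Lipschitz. Hence

$$\frac{G''_{\boldsymbol y}}{G_{\boldsymbol y}}=\big((\ln G_{\boldsymbol y})'\big)^2+(\ln G_{\boldsymbol y})''\le\epsilon^2,$$

so $\psi\ge0$.

For every $x$ we have $\int G_{\boldsymbol y}(x)\,d\boldsymbol y=1$. The first two derivatives of $G_{\boldsymbol y}$ are bounded in absolute value by a constant times $G_{\boldsymbol y}$, so we may differentiate twice under the integral. This gives $\int\psi(\boldsymbol y\mid x)\,d\boldsymbol y=1$.

Given $X_i$, draw $\boldsymbol y$ from $\psi(\cdot\mid X_i)$. Integrating by parts twice against the Laplace density gives

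$$\mathbf E\big[G_{\boldsymbol y}(X_i)-\epsilon^{-2}G''_{\boldsymbol y}(X_i)\big]=G_{\boldsymbol y}(\mu_i).$$

The left side is the unconditional density of $\boldsymbol y$, and the right side is the required product density. □
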